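# Optimal Deviation Bounds for Empirical First-Passage Times at Any Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest possible probability that the empirical first-passage time $\overline\tau_n$ of a reversible Markov process, started from equilibrium, misses the true mean by a given amount in a given direction. With errors measured in units of the slowest time scale, upward deviations of every size are most likely for the two-state process. The same holds for downward deviations if and only if they are at least $1/n$, and we also identify the worst case below this threshold. The resulting bounds replace the Cramér–Chernoff bounds of Bebon and Godec and cannot be improved for any $n$. We further prove that two time scales suffice for the worst case when the mean is prescribed, and three when the second moment is prescribed. As a consequence, the usual gamma quantiles give confidence intervals that are valid for all such processes.

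---

A first-passage time $\tau$ records when a random process first arrives at a target, and its inverse mean defines a kinetic rate. Experiments and simulations estimate the mean $\langle\tau\rangle$ by the average $\overline\tau_n=\sum_{i=1}^n\tau_i/n$ of a few independent realizations. The law of $\tau$ is rarely known, so error bars must hold for a whole class of dynamics and at the sample size actually available.

Bebon and Godec [1] obtained such error bars for reversible Markov processes with the Cramér–Chernoff method (see also the review [2]). Later concentration inequalities treat first-passage times of counting observables [3] and additive functionals [4]. The Cramér–Chernoff method loses a prefactor, which matters most in small samples, and the bounds of Ref. [1] also lose part of the exponent. To our knowledge, the true worst case has not been determined.

Exact answers exist for neighboring problems. Extremal tails of weighted *sums* of gamma variables were studied in Refs. [5–8], but equilibrium first-passage times are *mixtures* of exponentials. Samuels' inequality, recently proved in Ref. [9], is sharp for non-negative summands with given means, a class too large to show concentration. Hoeffding [10] reduced moment problems for independent summands to laws with few atoms. His reduction does not preserve identical distribution, and the i.i.d. problem is in general harder [11].

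Here we find, for every $n\ge1$ and $t\ge0$, the smallest numbers $\mathcal B_n^\pm(t)$ such that

$$
\mathbb P\big(\pm[\overline\tau_n-\langle\tau\rangle]\ge t\big)\le\mathcal B_n^\pm(t) \tag{1}
$$

for all reversible processes that start from equilibrium and have a given slowest time scale. We then treat the case in which a moment of $\tau$ is also known, and draw the consequences for inference. The proofs are in the Appendices and the Supplementary Material.

*Setup.—* Consider a time-homogeneous Markov process that obeys detailed balance and starts from its equilibrium distribution conditioned to lie outside the target. Its survival probability has the form [1,12]

$$
\mathbb P(\tau>t)=\sum_k w_k e^{-\mu_kt},\qquad w_k\ge0,\quad \sum_kw_k=1,\quad \mu_k\ge\mu_1>0. \tag{2}
$$

This is the only property of the dynamics that we use, and the sum may be replaced by an integral. Equivalently, $\mu_1\tau$ has the law of $AE$, where $E$ is a standard exponential variable and $A\in(0,1]$ is independent of $E$. We write

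$$
\tilde t=\mu_1t,\qquad m=\mu_1\langle\tau\rangle=\langle A\rangle,\qquad \mathcal C=\mu_1^2\langle\tau^2\rangle=2\langle A^2\rangle .
$$

The main result of Ref. [1] bounds the left side of Eq. (1) by

$$
\mathcal U_n^\pm(t;\mathcal C)=\exp\Big(-n\sup_{0\le\lambda<1}[\lambda\tilde t-\phi_\pm(\lambda)]\Big),\qquad
\phi_+=\frac{\mathcal C\lambda^2}{2(1-\lambda)},\quad \phi_-=\frac{\mathcal C\lambda^2}{2(1-\lambda^2)} . \tag{3}
$$

Its model-free form is $\mathcal U_n^\pm(t;2)$.

Let $\Gamma_k$ be a sum of $k$ independent standard exponentials, with $\Gamma_0=0$. Let $G_p=\Gamma_N$, where $N$ is an independent binomial variable with parameters $n$ and $p$. Thus $G_1=\Gamma_n$ and, for $y\ge0$,

$$
\mathbb P(G_p>y)=e^{-y}\sum_{k=1}^n\binom nk p^k(1-p)^{n-k}\sum_{j=0}^{k-1}\frac{y^j}{j!}.
$$

This variable describes $n$ searches, each of which is slow with probability $p$ and instantaneous otherwise.

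*Optimal model-free bounds.—* Our first main result (Theorems 2 and 3) is that Eq. (1) holds with

$$
\mathcal B_n^+(t)=\mathbb P\big(\Gamma_n\ge n(1+\tilde t)\big),\qquad \tilde t\ge0, \tag{4}
$$

$$
\mathcal B_n^-(t)=
\begin{cases}
\mathbb P\big(\Gamma_n\le n(1-\tilde t)\big), & \tilde t\ge 1/n,\\[4pt]
\displaystyle\max_{\tilde t\le p\le1}\mathbb P\big(G_p\le n(p-\tilde t)\big), & 0\le\tilde t<1/n,
\end{cases} \tag{5}
$$

and that *neither bound can be lowered for any $n$ or $t$*. The gamma expressions are attained by the two-state process. The second line of Eq. (5) is approached by three-state networks (Appendix I). It strictly exceeds the gamma expression for every $\tilde t<1/n$, so the threshold $1/n$ is exact.

Above the threshold a single process maximizes both tails. We therefore also obtain the optimal two-sided bound

$$
\mathbb P\big(|\overline\tau_n-\langle\tau\rangle|\ge t\big)\le\mathbb P\big(|\Gamma_n/n-1|\ge\tilde t\big),\qquad\tilde t\ge1/n. \tag{6}
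$$

These inequalities do not follow from the stochastic bound $\mu_1\tau\le E$, because each process is centered at its own mean. They remain valid if $\mu_1$ is replaced by a lower bound. They also hold if the $\tau_i$ come from different processes with all rates at least $\mu_1$, in which case $\langle\tau\rangle$ denotes the average of the means.

*Bounds for prescribed moments.—* Our second main result describes the worst case when more is known. If $m<1$ is given, then for all $y>0$ (Theorem 1)

$$
\min_{0\le a\le m}\mathbb P\big(a\Gamma_n'+G_{m-a}>y\big)\;\le\;\mathbb P(n\mu_1\overline\tau_n>y)\;\le\;\max_{m\le p\le1}\mathbb P\Big(\frac mp\,G_p>y\Big), \tag{7}
$$

where $\Gamma_n'$ is an independent copy of $\Gamma_n$. Both sides are optimal. Equation (7) thus gives the best upper *and* lower bounds on both tails at fixed mean. If $m=1$, then $\tau$ is exponential.

If instead $\mathcal C$ is given, the optimal replacement for Eq. (3) is (Theorem 4)

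$$
\mathcal B_n^\pm(t;\mathcal C)=\sup_A\,\mathbb P\Big(\pm\sum_{i=1}^n[A_iE_i-\langle A\rangle]>n\tilde t\Big). \tag{8}
$$

Here $(A_i,E_i)$ are independent copies of $(A,E)$, and $A$ takes *at most three values* in $[0,1]$ with $2\langle A^2\rangle=\mathcal C$. This maximization has four parameters for every $n$. We have not solved it in closed form, but it obeys the explicit estimate

$$
\mathcal B_n^\pm(t;\mathcal C)\le\exp\Big(-n\sup_{0\le\lambda<1}[\lambda\tilde t-\psi_\pm(\lambda)]\Big)<\mathcal U_n^\pm(t;\mathcal C),\qquad t>0, \tag{9}
$$

where $q=\mathcal C/2$, $\sigma^2=2q-q^2$, and

$$
\psi_+(\lambda)=\ln\Big(1+\frac{q\lambda}{1-\lambda}\Big)-q\lambda,\qquad \psi_-(\lambda)=\sigma\lambda-\ln(1+\sigma\lambda).
$$

The exponent of Eq. (3) is therefore improved for every value of $\mathcal C$.

*Comparison of bounds.—* For small $\tilde t$, the model-free bound (3) decays with $n$ at a rate close to $\tilde t^2/4$. The rate of Eqs. (4) and (5) is $\pm\tilde t-\ln(1\pm\tilde t)\simeq\tilde t^2/2$. The table compares the bounds in small samples at $\tilde t=1/2$.

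| $n$ | $\mathcal U_n^+(t;2)$ | $\mathcal B_n^+(t)$ | $\mathcal U_n^-(t;2)$ | $\mathcal B_n^-(t)$ |
|---|---|---|---|---|
| 4 | 0.817 | 0.151 | 0.789 | 0.143 |
| 10 | 0.603 | 0.0699 | 0.553 | 0.0318 |
| 20 | 0.364 | 0.0219 | 0.306 | 0.00345 |

*Uncertainty quantification.—* Let $g_\beta$ be the $\beta$-quantile of $\Gamma_n/n$. Choose error probabilities $\alpha_\pm$ with $g_{\alpha_-}\le1-1/n$ and $g_{1-\alpha_+}\ge1$. Equations (4) and (5) give

$$
\mathbb P\big(g_{\alpha_-}-1\le\mu_1[\overline\tau_n-\langle\tau\rangle]\le g_{1-\alpha_+}-1\big)\ge1-\alpha_--\alpha_+ . \tag{10}
$$

The two-state process gives equality, so neither endpoint can be moved inward. For $n=10$ and $\alpha_\pm=0.05$ the interval is approximately $[-0.46,\,0.57]$. The model-free bound (3) gives the upper endpoint $1.39$ and only the trivial lower endpoint $-1$. By Eq. (6), about 270 realizations are necessary and sufficient to guarantee an accuracy of $\pm0.1/\mu_1$ with probability 90%. The model-free bound (3) asks for about 1230.

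Converting Eq. (10) into physical units requires a lower bound on $\mu_1$. A one-sided statement needs no such input. Taking $y=nmz$ in Eq. (7) yields our third main result,

$$
\mathbb P\big(\overline\tau_n\ge z\langle\tau\rangle\big)\le\sup_{0<p\le1}\mathbb P(G_p\ge npz),\qquad z>0, \tag{11}
$$

which is again optimal. If the right side is at most $\alpha$, then $z/\overline\tau_n$ is an upper confidence limit of level $1-\alpha$ for the rate $1/\langle\tau\rangle$, computed from the data alone. For $n=1$ and $z\ge1$ the right side is $1/(ez)$, the classical bound for decreasing hazard rates [15].

*Conclusion.—* We have solved the model-free deviation problem for reversible processes started from equilibrium, for both tails and all sample sizes. Except for downward deviations smaller than $1/(n\mu_1)$, additional fast time scales never make an error of given size more likely than it is in the two-state process. The exact results rely on $w_k\ge0$. For other initial conditions and irreversible dynamics, Appendix II gives a weaker gamma bound, and the optimal one remains open.

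*Appendix I: Saturation of the bounds.—* Connect finitely many states $k$ to the target and to nothing else. Let state $k$ jump to the target at rate $\mu_k$, and let the reverse rate be $w_k\mu_k$. This network obeys detailed balance with equilibrium weights proportional to $w_k$, so it realizes Eq. (2).

Every finitely supported law of $A$ on $[0,1]$ is a weak limit of laws realized in this way with slowest rate exactly $\mu_1$. Indeed, one can add a little mass at $0$ and at $1$, and then move the atom at $0$ slightly to the right. Adjusting the ratio of the added masses keeps a prescribed $m\in(0,1)$ or $\mathcal C\in(0,2)$ fixed. Tail probabilities at positive thresholds converge, because $\sum_iA_iE_i$ has no atoms in $(0,\infty)$. The value at $p=\tilde t$ in Eq. (5) is the limit as $p\downarrow\tilde t$. Hence Eqs. (4)–(8) and (11) are attained or approached by reversible networks.

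*Appendix II: Arbitrary initial conditions and irreversible dynamics.—* Consider any time-homogeneous Markov process and any initial law. Suppose that $T$, the supremum of the mean first-passage time over starting points, is finite and positive. Then

$$
\mathbb P\big(\pm[\overline\tau_n-\langle\tau\rangle]\ge t\big)\le e\,\mathbb P\big(\pm[\Gamma_n/n-1]\ge t/T\big) \tag{12}
$$

for $t\ge0$, with $t<T$ for the lower sign.

To see this, set $T=1$, $m=\langle\tau\rangle$ and $R(v)=\langle(\tau-v)_+\rangle$. The Markov property gives $R(v)\le\mathbb P(\tau>v)=-R'(v)$ for almost every $v\ge0$, so $R(v)\le me^{-v}$. For $v\ge-m$ it follows that

$$
\langle(\tau-m-v)_+\rangle\le me^{-m-v}\le e^{-1-v}=\langle(E-1-v)_+\rangle .
$$

For $v<-m$ the first expectation equals $-v$, which is at most the last one by Jensen's inequality. Thus $\tau-m$ is smaller than $E-1$ in convex order. By independence, $Z=\pm n(\overline\tau_n-m)$ is smaller than $Y=\pm(\Gamma_n-n)$ in the same order.

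We finish with a standard argument of Pinelis and Bentkus [16]. The tail $H(v)=\mathbb P(Y\ge v)$ is log-concave, so $H(v)\le H(x)e^{-r(v-x)}$ with $x=nt$ and some $r>0$. Therefore

$$
\mathbb P(Z\ge x)\le r\langle(Z-x+1/r)_+\rangle\le r\int_{x-1/r}^\infty H(v)\,dv\le eH(x).
$$

---

# Supplementary Material

We set $\mu_1=1$ and write $X=\tau_1+\dots+\tau_n$. Let $\mathcal M$ be the class of laws of $AE$ with $A\in[0,1]$, so that an atom at zero is now allowed. Variables that are added together are always independent.

The proofs vary the function appearing in Steutel's representation of exponential mixtures. As in work on gamma convolutions [5–8], a variation produces an additional exponential summand, and unimodality then controls signs.

## S1. Exponential representation and preparatory Lemmas

### Lemma 1: Profiles of exponential mixtures (Steutel)

*The formula*

$$
\langle e^{-s\tau}\rangle=\exp\Big(-\int_0^1\frac{s\,\xi(u)}{1+us}\,du\Big),\qquad s>-1, \tag{S1}
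$$

*is a bijection between $\mathcal M$ and the measurable functions $\xi:[0,1]\to[0,1]$, up to null sets. Moreover, $A\le c$ almost surely if and only if $\xi=0$ almost everywhere on $(c,1]$.*

*Proof.* We use the following theorem of Steutel [13] (see [14, Theorem 51.12]). A law on $[0,\infty)$ is a mixture of exponentials, with an atom at zero allowed, if and only if its Laplace transform is

$$
\exp\Big(-\int_0^\infty\frac{s\,\omega(v)}{v(v+s)}\,dv\Big),\qquad 0\le\omega\le1,\quad\int_0^1\frac{\omega(v)}v\,dv<\infty .
$$

Such a law is infinitely divisible with Lévy density $\int_0^\infty e^{-xv}\omega(v)\,dv$, which determines $\omega$. Its exponential moment of order $\lambda>0$ is finite exactly when that of the Lévy measure restricted to $[1,\infty)$ is finite [14, Theorem 25.3]. Hence the conditions "$A\le c$" and "$\omega=0$ almost everywhere on $(0,1/c)$" are both equivalent to $\langle e^{\lambda\tau}\rangle<\infty$ for all $\lambda<1/c$. Put $\xi(u)=\omega(1/u)$ and continue analytically to $s>-1$. ∎

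We call $\xi$ the *profile* of $\tau$. Three consequences of Eq. (S1) will be used.

(a) The mean of $\tau$ is $\int\xi\,du$ and its variance is $2\int u\,\xi\,du$.

(b) Independent variables with profiles $\xi_1,\dots,\xi_n$ have the same sum in law as $n$ i.i.d. variables with profile $\frac1n\sum_i\xi_i$. This justifies the remark on non-identical samples after Eq. (6).

(c) The profile $\mathbf 1_{[b,c]}$ has Laplace transform $(1+bs)/(1+cs)$ and gives $X=cG_{1-b/c}$ in law. For $a\le b$, the profile $\mathbf 1_{[0,a]}+\mathbf 1_{[b,1]}$ gives $X=a\Gamma_n'+G_{1-b}$. The corresponding $A$ take values in $\{0,c\}$ and $\{a,1\}$, respectively.

### Lemma 2: First variation of a tail probability

*Fix $y>0$ and a profile $\xi$. Let*

$$
h(u)=\big\langle u^{-1}e^{-(y-X)/u}\,\mathbf 1_{X\le y}\big\rangle,\qquad u>0,
$$

*be the density of $X+uE$ at $y$. Let $\eta$ be bounded and vanish near $0$, and suppose that $\xi+\varepsilon\eta$ is a profile for small $\varepsilon\ge0$. Then*

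$$
\mathbb P_{\xi+\varepsilon\eta}(X>y)=\mathbb P_\xi(X>y)+\varepsilon n\int_0^1\eta h\,du+O(\varepsilon^2). \tag{S2}
$$

*Furthermore, $h$ agrees with any given affine function at only finitely many points of $[\delta,1]$, for each $\delta>0$.*

*Proof.* The signed measure

$$
\rho=n\int_0^1\frac{\eta(u)}u\,[\mathrm{Law}(uE)-\delta_0]\,du
$$

has finite total variation and Laplace transform $-n\int s\eta(u)(1+us)^{-1}du$. By Eq. (S1), the perturbation convolves the law of $X$ with $\sum_{j\ge0}\varepsilon^j\rho^{*j}/j!$. This measure equals $\delta_0+\varepsilon\rho+O(\varepsilon^2)$ in total variation. Since $\mathbb P(X\le y<X+uE)=uh(u)$, Eq. (S2) follows.

The function $h$ is real analytic on $(0,\infty)$ and satisfies $0<h(u)\le1/u$. It is therefore not affine, and the last claim follows from the identity theorem. ∎

### Lemma 3: One slow exponential makes the sum log-concave

*If $Y_i=A_iE_i$ with $0\le A_i\le c$, then $cE+Y_1+\dots+Y_n$ has a log-concave density.*

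This is a variant of the closure of monotone hazard rates under convolution [17]. We give a direct proof.

*Proof.* By scaling, take $c=1$. Put $\nu_i(dz)=e^z\,\mathbb P(Y_i\in dz)$. The density at $z>0$ is $e^{-z}V(z)$, where

$$
V(z)=(\nu_1\otimes\dots\otimes\nu_n)\{z_1+\dots+z_n\le z\}.
$$

Because $A_i\le1$, the measure $\nu_i$ consists of a possible atom at zero and a non-increasing density. Thus $z\mapsto\nu_i[0,z]$ is concave on $[0,\infty)$. Its inverse

$$
Q_i(v)=\inf\{z\ge0:\nu_i[0,z]\ge v\},\qquad 0<v<\nu_i[0,\infty),
$$

is convex and carries Lebesgue measure to $\nu_i$.

Consequently $V(z)$ is the volume of the convex set $K_z=\{v:\sum_iQ_i(v_i)\le z\}$. Convexity also gives $\theta K_z+(1-\theta)K_{z'}\subset K_{\theta z+(1-\theta)z'}$ for $0\le\theta\le1$. The Brunn–Minkowski inequality shows that $V$ is log-concave. ∎

### Lemma 4: Monotonicity in the fraction of slow searches

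*Fix $x\in\mathbb R$ and let $\Phi(p)=\mathbb P(G_p\le np-x)$ for $p\in(0,1]$ with $np>x$.*

1. *If $x\le0$, then $\Phi$ is non-increasing.*
2. *If $x\ge1$, then $\Phi$ is non-decreasing.*
3. *If $0\le x<1$, then $\Phi$ is strictly decreasing near $p=1$.*

*Proof.* Let $p<1$ and $y=np-x>0$. Write $B_k=\binom nkp^k(1-p)^{n-k}$ and $\gamma_k(y)=y^{k-1}e^{-y}/(k-1)!$. Differentiating the threshold contributes $n\sum_{k\ge1}B_k\gamma_k(y)$ to $\Phi'$. Since $\mathbb P(\Gamma_{k-1}\le y)-\mathbb P(\Gamma_k\le y)=\gamma_k(y)$, differentiating the binomial weights contributes $-p^{-1}\sum_{k\ge1}kB_k\gamma_k(y)$.

Let $K\in\{1,\dots,n\}$ have probabilities $\pi_k\propto B_k\gamma_k(y)$ and mean $\bar K$. Then $\Phi'(p)$ has the sign of $np-\bar K$. With $\pi_{n+1}=0$, we have

$$
(k+1)\pi_{k+1}=r_k\pi_k,\qquad r_k=\frac{py}{1-p}\,\frac{n-k}k,\qquad1\le k\le n .
$$

Hence $\langle K(K-1)\rangle=\langle Kr_K\rangle=\frac{py}{1-p}(n-\bar K)$. Jensen's inequality bounds this from below by $\bar K(\bar K-1)$. Since $r_k$ decreases in $k$, Chebyshev's association inequality bounds it from above by $\bar K\langle r_K\rangle$, and $\langle r_K\rangle=\sum_{k\ge2}k\pi_k\le\bar K$. Therefore

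$$
\bar K(\bar K-1)\le\frac{py}{1-p}(n-\bar K)\le\bar K^2. \tag{S3}
$$

If $\bar K<np$, the right inequality gives $npy<(np)^2$, so $x>0$. This proves the first claim.

If $x\ge1$, then $np>1$. Were $\bar K>np$, the left inequality would give $np(np-1)<npy$, so $x<1$. This proves the second claim.

Finally, let $0\le x<1$. As $p\to1$, the recursion gives $n-\bar K=n(n-1)(1-p)/(n-x)+O((1-p)^2)$. Thus

$$
np-\bar K=n(1-p)\,\frac{x-1}{n-x}+O((1-p)^2),
$$

which is negative near $p=1$. ∎

## S2. Proof of the bounds for a prescribed mean

### Theorem 1: Two time scales suffice

*Fix $n\ge1$, $y>0$ and $0<m<1$. Among laws in $\mathcal M$ with mean $m$, the probability $\mathbb P(X>y)$ attains its maximum at a profile $\mathbf 1_{[b,c]}$. It attains its minimum at a profile $\mathbf 1_{[0,a]}+\mathbf 1_{[b,1]}$ with $0\le a\le b\le1$. In particular, Eq. (7) holds.*

*Proof.* The laws of $A$ on $[0,1]$ with mean $m$ form a weakly compact set. On it, $\mathbb P(X>y)$ is continuous because $X$ has no atom at $y$. Both extrema are therefore attained.

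*Step 1: an extremal profile is an indicator.* Let $\xi$ be a maximizer, with $h$ as in Lemma 2. The sets $\{\xi<1\}$ and $\{\xi>0\}$ have positive measure, and

$$
\operatorname*{ess\,sup}_{\{\xi<1\}}h\le\operatorname*{ess\,inf}_{\{\xi>0\}}h .
$$

Otherwise we could move a small amount of $\xi$, within some $[\delta,1]$, from lower to higher values of $h$. This would preserve the mean and increase the probability by Eq. (S2).

Choose $\kappa$ between these two numbers. The set $\{h=\kappa\}$ is null by Lemma 2, so $\xi$ is almost everywhere the indicator of $O=\{u\in(0,1):h(u)>\kappa\}$. For a minimizer, the same argument gives $O=\{u\in(0,1):h(u)<\kappa\}$.

In either case, Lemma 2 shows that $O$ has a rightmost component $(b,c)$. If $b=0$, then $\xi=\mathbf 1_{[0,m]}$, which belongs to both asserted families. Assume from now on that $b>0$, so that $h(b)=\kappa$.

*Step 2: the density $g$ of $X+bE$ is log-concave.* Let $\tau^0$ have profile $\xi\mathbf 1_{[0,b]}$. Then

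$$
\langle e^{-s\tau_1}\rangle\,\frac1{1+bs}=\langle e^{-s\tau^0}\rangle\,\frac1{1+cs}.
$$

Thus $X+bE$ has the law of $cE+\tau^0+\tau_2+\dots+\tau_n$. All these profiles vanish above $c$, so Lemmas 1 and 3 apply.

*Step 3: the sign of $h-\kappa$.* We use the identity

$$
\frac1{1+us}=\frac1{1+bs}\Big[\frac bu+\Big(1-\frac bu\Big)\frac1{1+us}\Big].
$$

Multiply it by $\langle e^{-sX}\rangle$ and compare the corresponding densities at $y$, where they are continuous. Since $g(y)=h(b)=\kappa$, we obtain

$$
h(u)-\kappa=\frac{u-b}{u^2}\,I(u),\qquad I(u)=\int_0^\infty[g(y-v)-g(y)]\,e^{-v/u}\,dv .
$$

By Step 2 there is $v_0\in[0,y]$ such that the bracket is non-negative for $v<v_0$ and non-positive for $v>v_0$. It is strictly negative for $v>y$. Hence $e^{v_0/u}I(u)$ is strictly decreasing in $u$. It follows that $h(u)-\kappa$ has the sign of $(u-b)(u_0-u)$ for some $u_0\in[0,\infty]$.

For a maximizer, $O$ is therefore the single interval $(b,c)$. For a minimizer, $h<\kappa$ just to the right of $b$. This forces $u_0\le b$ and $O=(0,u_0)\cup(b,1)$. Properties (a) and (c) now give Eq. (7), with $p=m/c$ in the upper bound. ∎

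## S3. Proof of the model-free bounds

In this section $\tau$ satisfies Eq. (2), so $m>0$ and $X$ has no atoms.

### Theorem 2: Optimal bound for the right tail

*For all $n\ge1$ and $t\ge0$, we have $\mathbb P(X\ge nm+nt)\le\mathbb P(\Gamma_n\ge n+nt)$.*

*Proof.* For $m=1$ there is equality. For $m<1$, Theorem 1 provides $p\in[m,1]$ with

$$
\mathbb P(X\ge nm+nt)\le\mathbb P\big(G_p>np+ntp/m\big)\le\mathbb P(G_p>np+nt).
$$

By the first part of Lemma 4, with $x=-nt$, the last probability is largest at $p=1$. ∎

### Theorem 3: Optimal bound for the left tail

*For all $n\ge1$ and $0\le t<1$,*

$$
\mathbb P(X\le nm-nt)\le\max_{t\le p\le1}\mathbb P(G_p\le np-nt). \tag{S4}
$$

*The maximum is attained at $p=1$ if and only if $t\ge1/n$. For $t\ge1$ the left side vanishes.*

*Proof.* The maximized function is continuous on $[t,1]$, so the statement about $p=1$ follows from the second and third parts of Lemma 4. For $t=0$ the right side of Eq. (S4) is $1$, and for $t\ge m$ the left side is $0$. Assume $0<t<m$ and put $x=nt$.

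For $n=1$, let $y=m-t$. Then $m\le y+\langle(\tau-y)_+\rangle\le y+\mathbb P(\tau>y)$. Hence $\mathbb P(\tau\le y)\le1-t$, which is the value at $p=t$. From now on let $n\ge2$.

*Step 1: reduction to a triangle.* By Theorem 1 it suffices to bound

$$
F(a,b)=\mathbb P(a\Gamma_n'+G_{1-b}\le y),\qquad y=n(1+a-b)-x,
$$

on $0\le a\le b\le1$. The law of the centered sum depends weakly continuously on $(a,b)$, and $(-\infty,-x]$ is closed. Thus $F$ is upper semicontinuous and attains its maximum, which is positive because $F(0,0)>0$.

The claimed bound holds on the three edges:

- For $a=0$ we recover the family in Eq. (S4), with $p=1-b$ and value zero for $p<t$.
- For $a=b$ the profile is identically $1$, so $F=\mathbb P(\Gamma_n-n\le-x)$.
- For $b=1$ we have $F=\mathbb P(a[\Gamma_n-n]\le-x)\le\mathbb P(\Gamma_n-n\le-x)$.

It remains to exclude a maximum with $0<a<b<1$. Suppose there is one. Then $y>0$ at this point.

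*Step 2: identities at an interior maximum.* Define

$$
W(s)=e^{sy}\Big[\frac{1+bs}{(1+as)(1+s)}\Big]^n,\qquad L[\varphi]=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}\varphi(s)W(s)\,ds .
$$

On the contour $W=O(|s|^{-2})$, locally uniformly in $(a,b)$. Every function to which we apply $L$ is bounded there, also locally uniformly. This justifies the differentiations and the integration by parts below. Laplace inversion gives $F=L[1/s]$, and $f=L[1]>0$ is the density of the sum at $y$.

Taking into account the dependence of $y$ on $(a,b)$, we find

$$
\partial_aF=na\,L\Big[\frac s{1+as}\Big],\qquad\partial_bF=-nb\,L\Big[\frac s{1+bs}\Big].
$$

Both derivatives vanish. Put $J_u=L[s/(1+us)^2]$. For $u\in\{a,b\}$, partial fractions then give

$$
\begin{gathered}
L\Big[\frac s{1+us}\Big]=L\Big[\frac s{(1+as)(1+bs)}\Big]=0,\\
L\Big[\frac1{1+us}\Big]=f,\qquad L\Big[\frac1{(1+us)^2}\Big]=f-uJ_u .
\end{gathered} \tag{S5}
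$$

Integration by parts in $s$ yields $L[\varphi'+\varphi W'/W]=0$, where

$$
\frac{W'}W=-x+n\Big[\frac s{1+s}+\frac{a^2s}{1+as}-\frac{b^2s}{1+bs}\Big].
$$

For $u\in\{a,b\}$ we choose

$$
\varphi=\frac{1+s}{1+us}=\frac1u-\frac{1-u}u\,\frac1{1+us}.
$$

By Eq. (S5),

$$
L[\varphi]=f,\qquad L[\varphi']=(1-u)(f-uJ_u),\qquad L\Big[\varphi\,\frac{u^2s}{1+us}\Big]=-u(1-u)J_u,
$$

and the other two fractions in $W'/W$ contribute zero. Hence $(1-u-x)f=(1\pm n)u(1-u)J_u$, with the upper sign for $u=a$ and the lower sign for $u=b$. Equivalently,

$$
(n+1)J_a=-f\chi(a),\qquad(n-1)J_b=f\chi(b), \tag{S6}
$$

where

$$
\chi(u)=\frac{x-1+u}{u(1-u)}=\frac x{1-u}-\frac{1-x}u .
$$

*Step 3: necessarily $x\le1$.* Let $p=1-b$, let $B_k$ be the binomial weights of Lemma 4, and let $d_k$ be the density of $a\Gamma_n'+\Gamma_k$ at $y$. The numbers $B_kd_k/f$, $0\le k\le n$, form the law of a random variable $K$. Differentiate

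$$
\sum_kB_kz^k(1+s)^{-k}=\Big(b+\frac{pz}{1+s}\Big)^n
$$

once and twice at $z=1$, multiply by $(1+as)^{-n}$, and invert the Laplace transform at $y$. With Eqs. (S5) and (S6), this gives

$$
\langle K\rangle=\frac{np}fL\Big[\frac1{1+bs}\Big]=np,\qquad
\langle K(K-1)\rangle=\frac{n(n-1)p^2}f\,(f-bJ_b)=np(np-x).
$$

The variance of $K$ is therefore $np(1-x)$. It is non-negative, so $x\le1$.

*Step 4: the point is not a maximum.* Let $D=\partial_a+\partial_b$, a direction in which $y$ is constant. Throughout the interior of the triangle,

$$
DF=nL\Big[\frac1{1+bs}-\frac1{1+as}\Big],
$$

$$
D^2F=nL\Big[\frac s{(1+as)^2}-\frac s{(1+bs)^2}\Big]+n^2L\Big[s\Big(\frac1{1+bs}-\frac1{1+as}\Big)^2\Big].
$$

At the supposed maximum, Eqs. (S5) and (S6) reduce this to

$$
D^2F=n(n+1)J_a+n(n-1)J_b=nf\,[\chi(b)-\chi(a)].
$$

For $0<x\le1$ the function $\chi$ is strictly increasing on $(0,1)$. Thus $D^2F>0$, which is impossible at a maximum. ∎

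Theorems 2 and 3, together with Appendix I, prove Eqs. (4) and (5) and their optimality.

## S4. Proof of the bounds for a prescribed second moment

### Theorem 4: Three time scales suffice

*Fix $n\ge1$, $y>0$ and attainable values of $\langle\tau\rangle$ and $\langle\tau^2\rangle$. Among laws in $\mathcal M$ with these moments, the maximum and the minimum of $\mathbb P(X>y)$ are each attained by a law for which $A$ takes at most three values. Moreover, Eqs. (8) and (9) hold.*

*Proof.* The extrema exist by compactness, as in Theorem 1. We first show that every extremal profile $\xi$ takes only the values $0$ and $1$ almost everywhere.

Otherwise $\delta\le\xi\le1-\delta$ on a set $\Omega\subset[\delta,1]$ of positive measure, for some $\delta>0$. On $\Omega$, let $\eta$ be $h$ minus its $L^2(\Omega)$-projection onto the affine functions, and set $\eta=0$ elsewhere. This function is bounded, and it is nonzero by Lemma 2. For small $\varepsilon$, both $\xi\pm\varepsilon\eta$ are profiles with the prescribed moments, by property (a). Since $\int\eta h=\int\eta^2>0$, Eq. (S2) contradicts extremality.

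Now allow the $\tau_i$ to have different laws in $\mathcal M$, each with the prescribed moments. By properties (a) and (b), this does not change the extremal value. We can therefore use Hoeffding's reduction [10]. With the other summands fixed, $\mathbb P(X>y)$ is a continuous affine function of the law of $A_i$. It attains its extremum at an extreme point of the compact convex set of admissible laws. Such a point has at most three atoms, since there are three linear constraints including normalization.

Start from an extremal configuration and replace the summands one at a time in this way. We obtain an extremal configuration in which every $A_i$ takes at most three values. Let $\xi_1,\dots,\xi_n$ be its profiles. Their average is extremal for the i.i.d. problem, so it takes only the values $0$ and $1$. As $0\le\xi_i\le1$, all the $\xi_i$ must coincide. The configuration is thus i.i.d., which proves the first assertion.

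Apply this assertion with $y=n(m\pm t)$ and take the supremum over $m$. For $y\le0$ the left-tail probability of a law satisfying Eq. (2) is zero. Together with Appendix I, this gives Eq. (8).

For Eq. (9), note that $q=\langle A^2\rangle\le m$. Hence

$$
2\int_0^1u\,\xi(u)\,du=2q-m^2\le\sigma^2,
$$

while Eq. (S1) gives

$$
\ln\big\langle e^{\pm\lambda(\tau-m)}\big\rangle=\lambda^2\int_0^1\frac{u\,\xi(u)}{1\mp\lambda u}\,du,\qquad0\le\lambda<1 .
$$

For the upper sign, the weight $1/(1-\lambda u)$ is positive and non-decreasing in $u$. Under the preceding constraint, the integral is therefore largest for $\xi=\mathbf 1_{[1-q,1]}$. For the lower sign, the weight is positive and non-increasing, and the integral is largest for $\xi=\mathbf 1_{[0,\sigma]}$. The resulting values are $\psi_\pm(\lambda)$, so Chernoff's inequality gives the first bound in Eq. (9).

For $0<\lambda<1$ we have

$$
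\psi_+(\lambda)<\frac{q\lambda^2}{1-\lambda}=\phi_+(\lambda),\qquad
\psi_-(\lambda)<\frac{\sigma^2\lambda^2}2<\frac{q\lambda^2}{1-\lambda^2}=\phi_-(\lambda).
$$

When $t>0$, the supremum in Eq. (3) is attained in $(0,1)$. The second inequality in Eq. (9) is therefore strict. ∎
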